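# A Short Variational Proof of the Bertsimas–Brown Representation of Distortion Risk Measures on Equally Likely Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Brown (2009) characterized the coherent, comonotonic, law-invariant risk measures on $N$ equally likely scenarios. These measures are the negatives of averages of order statistics with nonincreasing weights or, equivalently, the mixtures of $N$ conditional value-at-risk (CVaR) measures. Their uncertainty sets are polytopes that lead to small linear programs. We give a short, self-contained proof. Maximize the risk of a position minus half its squared Euclidean norm, and sort the maximizer: its negative is the weight vector. The weights are ordered by construction, and one optimality condition yields both the representation and the uncertainty set. The argument uses no Choquet integral, submodularity, decomposition into indicators, or rearrangement inequality.

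*Subject classifications:* robust optimization; distortion risk measures; conditional value-at-risk.

## 1. Introduction

A robust linear constraint must hold for every coefficient vector in an uncertainty set. Bertsimas and Brown (2009) showed how to derive this set from finitely many samples and a coherent risk measure in the sense of Artzner et al. (1999). Their central result, Theorem 4.2, describes all distortion risk measures when the samples are equally likely. Their Theorem 4.3 turns that description into a polytope and a linear program.

The original proof starts from the Choquet representation of Schmeidler (1986). It extracts a concave distortion function from a submodular set function, applies a theorem from Föllmer and Schied (2004) to obtain an integral of CVaR measures, and reduces the integral to a finite sum. The atomless counterpart is due to Kusuoka (2001). Later treatments of finite spaces include Uğurlu (2014), Noyan and Rudolf (2015), and Aichele et al. (2025, Theorem 4.10).

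The simplest earlier proof we know is that of Kania (2026, Proposition 2.6), which is already elementary. It defines the weights as differences of the risks of nested indicators. From there, three separate arguments lead to the uncertainty set:

- A comparison of two overlapping indicators shows that the weights are ordered.
- A decomposition of a sorted position into $N$ comonotone layers, followed by summation by parts, gives the order-statistic formula.
- The rearrangement inequality, used in Kania's Lemma 2.5, converts such a formula into a worst case over permutations.

We replace these three arguments with one, by choosing the weights differently. Our contributions are as follows.

1. For a distortion risk measure $\mu$ on equally likely scenarios, we take the weight vector to be the negative of a sorted maximizer of $\mu(X)-\frac12\|X\|^2$. There is then nothing to prove about the order of the weights. The optimality condition gives the worst-case formula, and its equality case is the order-statistic formula (Lemma 3.1 and Theorem 4.1).

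2. In the same setting, we verify the linear programming formulation by writing down an optimal solution. This removes the need for linear programming duality and for Birkhoff's theorem on doubly stochastic matrices (Theorem 4.2).

3. By moving the center of the quadratic, we recover from the same lemma the correspondence between coherent risk measures on a finite space and convex uncertainty sets (Theorem 3.1). The first two results do not depend on this one.

The theorems themselves are due to Bertsimas and Brown. The simplification of the representation theorem concerns its substantial direction, from the axioms to the formula. For the remaining implications we give the standard short arguments. We also use one fact that Kania's algebraic argument does not need: a continuous function that tends to $-\infty$ at infinity has a maximum.

Several earlier ideas are close to ours. The view that one scenario vector and its rearrangements generate the risk measure appears in Ekeland and Schachermayer (2011) and Shapiro (2013). Pichler and Shapiro (2013) work with exposed points of the generating family. Our maximization is a dual form of the classical device of finding an exposed point as a farthest point (see the proof of Straszewicz's theorem in Rockafellar 1970, §18). We have not seen this device used to prove the present theorem.

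Section 2 fixes the definitions. Section 3 proves the key lemma and treats coherent risk measures. Section 4 proves the main theorem and its polyhedral form, and §5 concludes.

**Notation.** We write $\mathbf e$ for the all-ones vector, a prime for transposition, and $\|\cdot\|$ for the Euclidean norm. Let

$$\Delta^N=\{\mathbf q\in\mathbb R^N_+:\mathbf e'\mathbf q=1\},\qquad \hat\Delta^N=\{\mathbf q\in\Delta^N:q_1\ge\dots\ge q_N\}.$$

A vector $X\in\mathbb R^N$ is *sorted* if $X_1\le\dots\le X_N$. The order statistics of any $X$ are $X_{(1)}\le\dots\le X_{(N)}$. For a permutation $\sigma\in S_N$, we put $X_\sigma=(X_{\sigma(1)},\dots,X_{\sigma(N)})$.

## 2. Background from Risk Theory

The probability space has $N$ outcomes, each of positive probability. We identify a random reward with a vector $X\in\mathbb R^N$.

### 2.1. Coherent Risk Measures

**Definition 2.1.** A *coherent risk measure* is a function $\mu:\mathbb R^N\to\mathbb R$ with the following properties for all $X,Y$.

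1. *Monotonicity:* $\mu(X)\le\mu(Y)$ whenever $X\ge Y$.
2. *Translation invariance:* $\mu(X+c\mathbf e)=\mu(X)-c$ for $c\in\mathbb R$.
3. *Positive homogeneity:* $\mu(tX)=t\mu(X)$ for $t\ge0$.
4. *Subadditivity:* $\mu(X+Y)\le\mu(X)+\mu(Y)$.

Given property 3, property 4 is equivalent to convexity. A nonempty family $\mathcal Q\subseteq\Delta^N$ *generates* $\mu$ if $\mu(X)=\sup_{\mathbf q\in\mathcal Q}(-\mathbf q'X)$ for all $X$. Any function of this form clearly has the four properties.

### 2.2. Distortion Risk Measures

Vectors $X,Y$ are *comonotone* if $(X_i-X_k)(Y_i-Y_k)\ge0$ for all $i,k$. Any two sorted vectors are comonotone. Conversely, if $X,Y$ are comonotone, their increments never have opposite signs, so a permutation that sorts $X+Y$ sorts both.

**Definition 2.2.** A *distortion risk measure* is a coherent risk measure with two further properties.

1. *Comonotonicity:* $\mu(X+Y)=\mu(X)+\mu(Y)$ for comonotone $X,Y$.
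2. *Law invariance:* $\mu(X)$ depends only on the distribution of $X$.

Following Rockafellar and Uryasev (2000), for $\alpha\in(0,1]$ we define

$$\mathrm{CVaR}_\alpha(X)=\inf_{\nu\in\mathbb R}\Big\{\nu+\frac1\alpha\mathbb E[(-\nu-X)^+]\Big\}.$$

## 3. Coherent Risk Measures and Convex Uncertainty

We begin with the key lemma. The main theorem needs only the case $Z=0$.

**Lemma 3.1.** *Let $\mu$ be coherent and $Z\in\mathbb R^N$. The function $X\mapsto\mu(X)-\frac12\|X-Z\|^2$ has a maximizer. For any maximizer $W$, the vector $\mathbf q=Z-W$ lies in $\Delta^N$ and*

$$\mu(X)\ge-\mathbf q'X\qquad\forall X\in\mathbb R^N.\tag{1}$$

*Equality holds for each $X$ such that $\mu(W+tX)=\mu(W)+t\mu(X)$ for all $t>0$.*

**Proof.** Monotonicity and translation invariance give $|\mu(X)-\mu(Y)|\le\max_i|X_i-Y_i|$. The objective is therefore continuous and tends to $-\infty$ at infinity, so it has a maximizer $W$. Comparing $W$ with $W+tX$ gives

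$$\mu(W+tX)-\mu(W)\le-t\,\mathbf q'X+\tfrac12t^2\|X\|^2\qquad\forall t\in\mathbb R.\tag{2}$$

For $t<0$, the left side is at least $-\mu(-tX)=t\mu(X)$ by subadditivity. Dividing by $t$ and letting $t\uparrow0$ gives (1). If the left side equals $t\mu(X)$ for $t>0$, dividing by $t$ and letting $t\downarrow0$ gives the reverse inequality.

Finally, (1) at $X=\pm\mathbf e$ gives $\mathbf e'\mathbf q=1$. At the $i$th unit vector it gives $-q_i\le\mu(X)\le\mu(0)=0$. □

Now let $\tilde{\mathbf a}$ be an uncertain vector that takes the value $\mathbf a_i\in\mathbb R^n$ in outcome $i$. Write $\mathcal A=\{\mathbf a_1,\dots,\mathbf a_N\}$ and $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]$. For a decision $\mathbf x\in\mathbb R^n$, the reward $\tilde{\mathbf a}'\mathbf x$ is the vector $\mathbf A'\mathbf x$.

The next statement is Theorem 3.1 of Bertsimas and Brown, together with the classical representation theorem on which it rests.¹ It is not used in §4.

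**Theorem 3.1.** *Every coherent risk measure $\mu$ on $\mathbb R^N$ has a generating family. For any such family $\mathcal Q$ and any $b\in\mathbb R$,*

$$\{\mathbf x:\mu(\tilde{\mathbf a}'\mathbf x-b)\le0\}=\{\mathbf x:\mathbf a'\mathbf x\ge b\ \ \forall\mathbf a\in\mathcal U\},\tag{3}$$

*where $\mathcal U=\operatorname{conv}(\mathbf A\mathcal Q)$. Conversely, for any nonempty $\mathcal U\subseteq\operatorname{conv}(\mathcal A)$, equation (3) holds for the measure generated by $\mathcal Q=\{\mathbf q\in\Delta^N:\mathbf A\mathbf q\in\mathcal U\}$.*

**Proof.** Let $\mathcal Q_\mu$ be the set of all $\mathbf q\in\Delta^N$ that satisfy (1). Given $Z$, take $W$ and $\mathbf q\in\mathcal Q_\mu$ from Lemma 3.1. By homogeneity, the equality case applies to $X=W$. Since $W=Z-\mathbf q$ is a maximizer,

$$\mu(Z)\le\mu(W)-\tfrac12\|\mathbf q\|^2=-\mathbf q'Z+\tfrac12\|\mathbf q\|^2\le\sup_{\mathbf p\in\mathcal Q_\mu}(-\mathbf p'Z)+\tfrac12.$$

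Put $Z=sX$, divide by $s$, and let $s\to\infty$. Together with (1), this shows that $\mathcal Q_\mu$ generates $\mu$.

For any generating family,

$$\mu(\tilde{\mathbf a}'\mathbf x-b)=b-\inf_{\mathbf a\in\mathbf A\mathcal Q}\mathbf a'\mathbf x.$$

Passing to the convex hull leaves the infimum unchanged, which proves (3). In the converse we have $\mathbf A\mathcal Q=\mathcal U$, and the same identity applies. □

## 4. Distortion Risk Measures and Polyhedral Uncertainty

We now adopt the hypothesis of the original theorem.

**Assumption 4.1.** *Every outcome has probability $1/N$.*

Under this assumption, law invariance means that $\mu(X_\sigma)=\mu(X)$ for all $X$ and $\sigma$.

### 4.1. Representation of Distortion Risk Measures

We first record the familiar formula for CVaR at the levels $j/N$.

**Lemma 4.1.** *Under Assumption 4.1, for $j\in\{1,\dots,N\}$,*

$$\mathrm{CVaR}_{j/N}(X)=\max_{|I|=j}\Big(-\frac1j\sum_{i\in I}X_i\Big)=-\frac1j\sum_{i=1}^jX_{(i)}.$$

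**Proof.** For every $\nu$ and every set $I$ of $j$ indices,

$$\nu+\frac1j\sum_{i=1}^N(-\nu-X_i)^+\ge\nu+\frac1j\sum_{i\in I}(-\nu-X_i)=-\frac1j\sum_{i\in I}X_i.$$

Equality holds when $\nu=-X_{(j)}$ and $I$ indexes $j$ smallest entries. □

Thus $\mathrm{CVaR}_{j/N}$ weights the order statistics by the vector $\hat{\mathbf q}^j=(1/j,\dots,1/j,0,\dots,0)$, which has $j$ nonzero entries. We can now prove the main theorem, which contains Theorem 4.2 of Bertsimas and Brown.

**Theorem 4.1.** *Under Assumption 4.1, the following are equivalent for a function $\mu:\mathbb R^N\to\mathbb R$.*

*(a) $\mu$ is a distortion risk measure.*

*(b) There is a $\mathbf q\in\hat\Delta^N$ such that $\mu(X)=-\sum_{i=1}^Nq_iX_{(i)}$ for all $X$.*

*(c) There is a $\boldsymbol\lambda\in\Delta^N$ such that $\mu=\sum_{j=1}^N\lambda_j\mathrm{CVaR}_{j/N}$.*

*Every $\mathbf q\in\hat\Delta^N$ is a convex combination of $\hat{\mathbf q}^1,\dots,\hat{\mathbf q}^N$. The vector $\mathbf q$ in (b) is unique, and*

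$$\mu(X)=\max_{\sigma\in S_N}(-\mathbf q'X_\sigma).\tag{4}$$

**Proof.** *(a) implies (b) and (4).* Apply Lemma 3.1 with $Z=0$. The objective $\mu(X)-\frac12\|X\|^2$ is permutation invariant, so we may take its maximizer $W$ sorted. Then $\mathbf q=-W\in\hat\Delta^N$. Every sorted vector is comonotone with $W$, so equality holds in (1) for sorted vectors. Hence, for all $X$ and $\sigma$,

$$\mu(X)=\mu(X_\sigma)\ge-\mathbf q'X_\sigma,\qquad\text{with equality when }X_\sigma\text{ is sorted}.$$

This gives both (b) and (4). The vector in (b) is unique because the sorted vectors span $\mathbb R^N$.

*(b) implies (c).* We use the coefficients of Bertsimas and Brown. For any $\mathbf q\in\hat\Delta^N$, put $q_{N+1}=0$ and $\lambda_j=j(q_j-q_{j+1})\ge0$. The $i$th entry of $\sum_j\lambda_j\hat{\mathbf q}^j$ is $\sum_{j\ge i}(q_j-q_{j+1})=q_i$. Thus $\mathbf q=\sum_j\lambda_j\hat{\mathbf q}^j$, and summing the entries gives $\sum_j\lambda_j=1$. Lemma 4.1 now gives (c).

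*(c) implies (a).* The maximum in Lemma 4.1 shows that $\mathrm{CVaR}_{j/N}$ is coherent. The order-statistic formula shows that it is law invariant. It also shows comonotonicity, because one permutation sorts both members of a comonotone pair and their sum. Convex combinations preserve all these properties. □

**Remark 4.1.** The proof selects a longest vector of the family $\mathcal Q_\mu$ defined by (1). Indeed, the maximum of $\mu(X)-\frac12\|X\|^2$ is $\frac12\|\mathbf q\|^2$. For any $\mathbf p\in\mathcal Q_\mu$, the value at $X=-\mathbf p$ is at least $\frac12\|\mathbf p\|^2$. This is the connection with farthest points mentioned in §1.

**Remark 4.2.** As in the original paper, rational probabilities are handled by splitting outcomes into equally likely copies. The measure must then satisfy the axioms on the enlarged space. Without this proviso, the CVaR representation can fail (Bertsimas and Brown 2009, Remark 4.2).

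### 4.2. From Weights to Polyhedral Uncertainty

Formula (4) identifies the uncertainty set as the following polytope, introduced by Bertsimas and Brown.

**Definition 4.1.** The $\mathbf q$*-permutohull* of the data is

$$\Pi_{\mathbf q}(\mathcal A)=\operatorname{conv}\Big\{\sum_{i=1}^Nq_i\mathbf a_{\sigma(i)}:\sigma\in S_N\Big\}.$$

The next result is their Theorem 4.3.

**Theorem 4.2.** *Under Assumption 4.1, let $\mu$ be a distortion risk measure with weight vector $\mathbf q$. For $\mathbf x\in\mathbb R^n$ and $b\in\mathbb R$, the following are equivalent.*

*(a) $\mu(\tilde{\mathbf a}'\mathbf x-b)\le0$.*

*(b) $\mathbf a'\mathbf x\ge b$ for all $\mathbf a\in\Pi_{\mathbf q}(\mathcal A)$.*

*(c) There are $\mathbf u,\mathbf v\in\mathbb R^N$ with $\mathbf e'\mathbf u+\mathbf e'\mathbf v\ge b$ and $u_i+v_j\le q_i\,\mathbf a_j'\mathbf x$ for all $i,j$.*

**Proof.** Put $X_j=\mathbf a_j'\mathbf x$. Relabeling the samples affects none of the statements, so assume that $X$ is sorted. By Theorem 4.1,

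$$-\mu(X)=\mathbf q'X=\min_\sigma\mathbf q'X_\sigma=\min_{\mathbf a\in\Pi_{\mathbf q}(\mathcal A)}\mathbf a'\mathbf x.\tag{5}$$

Both (a) and (b) therefore say that $\mathbf q'X\ge b$. Statement (c) implies this inequality, by summing the constraints with $i=j$.

Conversely, suppose that $\mathbf q'X\ge b$, and define

$$u_1=0,\qquad u_{i+1}=u_i+(q_{i+1}-q_i)X_i\quad(i<N),\qquad v_j=q_jX_j-u_j.$$

Then $\mathbf e'\mathbf u+\mathbf e'\mathbf v=\mathbf q'X\ge b$. Fix $j$ and let $d_i=q_iX_j-u_i$. The difference

$$d_{i+1}-d_i=(q_{i+1}-q_i)(X_j-X_i)$$

is nonpositive for $i<j$ and nonnegative for $i\ge j$. Hence $d_i\ge d_j=v_j$ for every $i$, which proves (c). □

**Remark 4.3.** The vectors $\mathbf u,\mathbf v$ are the usual potentials of the northwest-corner rule for a transportation problem with Monge costs. The optimality of that rule is classical (Hoffman 1963).

Finite generation passes from the measures to the polytopes, as in Corollary 4.3 of Bertsimas and Brown.

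**Corollary 4.1.** *Under Assumption 4.1, the permutohulls of distortion risk measures are exactly the Minkowski combinations $\sum_j\lambda_j\Pi_{\hat{\mathbf q}^j}(\mathcal A)$ with $\boldsymbol\lambda\in\Delta^N$.*

**Proof.** By Theorem 4.1, the weight vectors are exactly the vectors $\mathbf q=\sum_j\lambda_j\hat{\mathbf q}^j$ with $\boldsymbol\lambda\in\Delta^N$. By (5), each linear function has the same minimum over $\Pi_{\mathbf q}(\mathcal A)$ as over $\sum_j\lambda_j\Pi_{\hat{\mathbf q}^j}(\mathcal A)$. A polytope is the intersection of the closed half-spaces that contain it, so the two sets coincide. □

## 5. Conclusions

On finitely many equally likely scenarios, the weights of a distortion risk measure can be read off a sorted maximizer of $\mu(X)-\frac12\|X\|^2$. Law invariance allows the maximizer to be sorted. Subadditivity makes it a linear lower bound on the risk, and comonotonicity makes that bound exact on sorted positions. The CVaR mixture and the permutohull follow directly. We have not revisited the further results of Bertsimas and Brown on centrally symmetric polytopes and inner approximations.

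## Endnote

1. The displays in Theorems 3.1 and 4.3 of Bertsimas and Brown (2009) show the risk constraint with "$\ge0$." The constraint defined in their §3, and treated by their proofs, has "$\le0$." We use the latter.
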